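# A Short Proof of the Static Formulation of Pulse-Based Control for Monotone Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When actuation is limited, as it often is in synthetic biology, a system may have to be steered toward an equilibrium by a single rectangular pulse. Sootla, Mauroy and Ernst showed that the fastest pulse within an energy budget can be found from a static program, whose optimal solutions activate a constraint. Their theorem concerns smooth monotone systems that start below a target isostable of an exponentially stable equilibrium. It assumes that the dominant Koopman eigenfunction has a positive gradient and that the vector field increases strictly with the input. In this paper, we give a short proof of the whole theorem under the same assumptions, including initial states outside the basin of attraction. The idea is to compare pulses at a common late time in a small ball around the equilibrium, where the mean value theorem applies. The proof needs no strict comparison of flows, no global order property of the eigenfunction, and no derivative with respect to the pulse magnitude.

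## I. Introduction

In experiments on living cells, an input that is switched on once and off once is much easier to apply than a general time-varying signal. This has motivated the study of temporal pulses of magnitude $\mu\ge0$ and length $\tau\ge0$:

$$
u(t)=\mu h(t,\tau),\qquad h(t,\tau)=\begin{cases}1,&0\le t\le\tau,\\0,&t>\tau.\end{cases}\tag{1}
$$

A natural question is which pulse of limited energy brings a system near a stable equilibrium in the least time. Sootla, Mauroy and Ernst [1] measure nearness by the dominant eigenfunction of the Koopman operator. They consider monotone systems that satisfy the regularity and strictness assumptions of Section III and start below the target. Their main theorem says that the time-optimal problem is solved by a static program in $(\mu,\tau)$, that the objective of this program is nonincreasing on its feasible set, and that a constraint is active at the optimum.

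The proof in [1] examines each pulse at the moment it ends. It first shows that distinct magnitudes produce strictly ordered trajectories, then derives signs for the partial derivatives of a pulse control function, and finally differentiates the objective in each variable.

We instead examine the pulses at one common time, long after they have ended. A stronger pulse and a longer pulse are then both just larger inputs, and the states to be compared lie in a ball around the equilibrium. This gives an inequality with a two-line proof, from which monotonicity in both variables follows at once. The claim about active constraints needs only one further application of the chain rule. The same inequality also handles pulses that overshoot the target, a case which [1] leaves to the reader.

*Related Work.* The theorem is due to [1], whose proof is the simplest earlier one known to us. Our comparisons and statement numbers refer to its arXiv version. The theorem is restated in [2], where the framework is extended to uncertain parameters, and the chapter [3] gives a later account of the framework. For an initial state at an equilibrium, the pulse control function and the convergence time formula go back to [4], which also obtains monotonicity of that function by comparing trajectories.

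Several of our ingredients have precedents. Recovering the eigenfunction from the late part of a trajectory underlies the numerical methods of [5] and [1]. Our inequality is a relative of the use of this eigenfunction as a Lyapunov function above the equilibrium [6, Proposition 5]. Raising the input until a constraint becomes active is a familiar argument in monotone optimal control (cf. [7]). The chain-rule computation in (9) is the step that we keep from the proof in [1], and we carry it out in full. No result of these papers is used as a step in our proof.

*Outline of the Paper.* Section II fixes the notation. Section III states the problem and the theorem, and Section IV contains the proof. Section V compares it with the original proof through two examples.

## II. Preliminaries

We study the system

$$
\dot x=f(x,u),\qquad x(0)=x_0,\tag{2}
$$

where $f:\mathcal D\times\mathcal U\to\mathbb R^n$, the sets $\mathcal D\subseteq\mathbb R^n$ and $\mathcal U\subseteq\mathbb R$ are open, and $0\in\mathcal U$. Pulse magnitudes are always taken in $\mathcal U\cap[0,\infty)$. The solution is written $\phi(t,x_0,u)$. For smooth $f$ and a constant input $\mu$, it is continuous in $(t,x_0,\mu)$.

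### A. Koopman Operator

Let $x^*$ be an exponentially stable equilibrium of $\dot x=f(x,0)$, with basin of attraction $\mathcal B$. The basin is open, and for any $t\ge0$ we have $x\in\mathcal B$ if and only if $\phi(t,x,0)\in\mathcal B$.

The Koopman operator sends a function $g$ to $g\circ\phi(t,\cdot,0)$. Let $\lambda_1$ be an eigenvalue of $\partial_xf(x^*,0)$ with largest real part. A *dominant eigenfunction* is a nonzero function $s_1\in C^1(\mathcal B)$ satisfying the equivalent identities

$$
s_1(\phi(t,x,0))=e^{\lambda_1t}s_1(x),\qquad \nabla s_1(x)^Tf(x,0)=\lambda_1s_1(x).\tag{3}
$$

The level sets of $|s_1|$ are called *isostables* [5]. For $\varepsilon>0$, the target set is

$$
\mathcal B_\varepsilon=\{x\in\mathcal B:\ |s_1(x)|\le\varepsilon\}.
$$

### B. Monotone Systems

For vectors, $x\preceq y$ means that $x_i\le y_i$ for all $i$. We write $x\prec y$ if in addition $x\ne y$, and $x\ll y$ if all the inequalities are strict. Following [8], the system (2) is *monotone* if $x\preceq y$ and $u(\cdot)\le v(\cdot)$ imply $\phi(t,x,u)\preceq\phi(t,y,v)$ for all $t\ge0$.

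## III. Convergence to an Isostable

### A. Problem Formulation

The assumptions are those of [1].

- **A1.** $f$ is of class $C^2$ on $\mathcal D\times\mathcal U$.
- **A2.** The equilibrium $x^*\in\mathcal D$ of the unforced system is exponentially stable, and $\partial_xf(x^*,0)$ is diagonalizable.
- **A3.** The system is monotone, and its solutions remain in $\mathcal D$ for all $t\ge0$.
- **A4.** The dominant eigenfunction satisfies $\nabla s_1\gg0$ on $\mathcal B$.
- **A5.** If $\mu>\nu\ge0$, then $f(x,\mu)\succ f(x,\nu)$ for every $x\in\mathcal D$.
- **A6.** Only inputs of the form (1) are allowed.

In A4 the function $s_1$ is real and nonconstant, so $\lambda_1$ is real by (3). It is negative by A2, and we put $a=-\lambda_1>0$.

*Problem 1.* Given $x_0\in\mathcal D$, $\varepsilon>0$ and a budget $\mathcal E_{\max}$, find a pulse of energy $\mu\tau\le\mathcal E_{\max}$ whose trajectory reaches $\mathcal B_\varepsilon$ in the least time.

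### B. The Static Optimization Program

We fix $x_0$ and identify a pulse with the pair $p=(\mu,\tau)$.

**Definition 1** ([1]). The *pulse control function* is $r(p)=s_1(\phi(\tau,x_0,\mu))$ when $\phi(\tau,x_0,\mu)\in\mathcal B$, and $r(p)=\infty$ otherwise.

**Theorem 1** ([1, Theorem 1]). *Assume A1–A6 and consider the program*

$$
\begin{aligned}
\gamma^*=\min_{\mu\ge0,\ \tau\ge0}\quad&\gamma(\mu,\tau):=\frac1a\ln|r(\mu,\tau)|+\tau\\
\text{subject to}\quad&r(\mu,\tau)\le-\varepsilon,\qquad \mu\tau\le\mathcal E_{\max}.
\end{aligned}\tag{4}
$$

*(i) The objective is nonincreasing in $\mu$ and $\tau$ on the set $\{r<0\}$, which contains the feasible set.*

*(ii) Every optimal solution of (4) satisfies at least one of the equalities $r(\mu,\tau)=-\varepsilon$ and $\mu\tau=\mathcal E_{\max}$.*

*(iii) If $s_1(x_0)\le-\varepsilon$, then every optimal solution of (4) is optimal for Problem 1, with convergence time $\gamma^*-a^{-1}\ln\varepsilon$.*

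In [1], $s_1$ is given infinite values outside $\mathcal B$. The hypothesis of (iii) therefore allows $x_0\notin\mathcal B$, as is needed for switching between equilibria. We use this hypothesis only in the form "if $x_0\in\mathcal B$, then $s_1(x_0)\le-\varepsilon$". The condition $r<0$ in (i) is also the one under which [1] proves monotonicity. As there, the existence of an optimal solution is not asserted.

## IV. Proof of the Main Result

For a pulse $p=(\mu,\tau)$, write

$$
x_p(t)=\phi(t,x_0,\mu h(\cdot,\tau)),\qquad R(p)=e^{a\tau}r(p),
$$

so that $\gamma=a^{-1}\ln|R|$. For any $t\ge\tau$, the value $r(p)$ is finite exactly when $x_p(t)\in\mathcal B$. In that case the trajectory converges to $x^*$, and (3) gives

$$
R(p)=e^{at}s_1(x_p(t))\qquad\text{for all }t\ge\tau.\tag{5}
$$

Fix a ball $Q=\{x:\|x-x^*\|_1\le2\rho\}\subset\mathcal B$ with $\rho>0$. By A4 and compactness, all partial derivatives of $s_1$ are at least some $c>0$ on $Q$.

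**Lemma 1.** *Assume A1–A4. If two pulses $p\preceq q$ have ended by time $t$, and $x_p(t),x_q(t)\in Q$, then*

$$
R(q)-R(p)\ \ge\ c\,e^{at}\,\|x_q(t)-x_p(t)\|_1.\tag{6}
$$

*Proof:* The two inputs are ordered, so $x_q(t)-x_p(t)\succeq0$ by A3. Apply the mean value theorem to $s_1$ on the convex set $Q$, and use (5). ∎

*Proof of Theorem 1:* (i) Let $p\preceq q$ with $r(p),r(q)<0$. Both trajectories eventually lie in $Q$, so (6) gives $R(p)\le R(q)<0$. Hence

$$
\gamma(q)\le\gamma(p).\tag{7}
$$

(ii) Suppose that both constraints are strict at $(\mu,\tau)$. Since $\mathcal B$ is open and the flow is continuous, for small $\delta>0$ all points of the square

$$
[\mu,\mu+\delta]\times[\tau,\tau+\delta]\tag{8}
$$

are feasible. Put $\nu=\mu+\delta>0$. For $\theta\in[\tau,\tau+\delta]$ and $y=\phi(\theta,x_0,\nu)$, the chain rule and (3) give

$$
\frac{d}{d\theta}R(\nu,\theta)=e^{a\theta}\,\nabla s_1(y)^T\big(f(y,\nu)-f(y,0)\big),\tag{9}
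$$

which is positive by A4 and A5. Since $R<0$ on (8), this and (7) yield $\gamma(\nu,\tau+\delta)<\gamma(\nu,\tau)\le\gamma(\mu,\tau)$. Thus $(\mu,\tau)$ is not optimal.

(iii) For a feasible pulse $q$, put

$$
T(q)=\gamma(q)-a^{-1}\ln\varepsilon=a^{-1}\ln\big(|R(q)|/\varepsilon\big).
$$

This is at least the length of $q$, because $|r(q)|\ge\varepsilon$. By (5), the trajectory of $q$ is in $\mathcal B_\varepsilon$ at time $T(q)$. It therefore suffices to show that, whenever $p=(\mu,\tau)$ respects the budget and $x_p(t_1)\in\mathcal B_\varepsilon$, some feasible $q$ has $T(q)\le t_1$.

Cutting the pulse off at $t_1$ if necessary, we may assume that $\tau\le t_1$. Then $r(p)$ is finite. If $r(p)\le-\varepsilon$, then $q=p$ works by (5). If $r(p)>-\varepsilon$, we shall find $\theta\in[0,\tau]$ with $r(\mu,\theta)=-\varepsilon$. The pulse $q=(\mu,\theta)$ is then feasible, and $T(q)=\theta\le t_1$.

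To find $\theta$, fix $t\ge\tau$ so large that

$$
\|x_p(t)-x^*\|_1\le\rho\qquad\text{and}\qquad R(p)-c\rho e^{at}\le-\varepsilon e^{a\tau}.
$$

The curve $z(\theta)=x_{(\mu,\theta)}(t)$ is continuous on $[0,\tau]$ and ends in $Q$. Let $\sigma\in[0,\tau]$ be the least number with $z([\sigma,\tau])\subseteq Q$. Then $r(\mu,\cdot)$ is finite and continuous on $[\sigma,\tau]$, so by the intermediate value theorem we only need $r(\mu,\sigma)\le-\varepsilon$.

If $\sigma=0$, then $x_0\in\mathcal B$ and $r(\mu,0)=s_1(x_0)\le-\varepsilon$. If $\sigma>0$, then $z(\sigma)$ lies on the boundary of $Q$, so $\|z(\tau)-z(\sigma)\|_1\ge\rho$, and (6) gives

$$
e^{a\sigma}r(\mu,\sigma)\ \le\ R(p)-c\rho e^{at}\ \le\ -\varepsilon e^{a\tau}\ \le\ -\varepsilon e^{a\sigma}.\qquad∎
$$

## V. Examples and Discussion

This section is not needed for the proof.

### A. The Derivative in the Pulse Magnitude

The argument written out in [1] concerns parts (i) and (ii). It proves that $\phi(t,x,\mu)\succ\phi(t,x,\nu)$ for $\mu>\nu$ and $t>0$ by studying a first time of contact. It then uses strict monotonicity of $s_1$ on the whole basin and differentiability of the flow in $\mu$, in order to obtain $\partial_\mu r>0$. All of these steps are absent above. The weak inequality (7) is enough to move to a positive magnitude, where (9) supplies strictness. This move also covers the edge cases $\mu=0$ and $\tau=0$.

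In fact, the strict sign of $\partial_\mu r$ stated in [1, Lemma 1] can fail. The scalar system

$$
\dot x=-x+(u-1)^3+1
$$

satisfies A1–A5 with $s_1(x)=x$, and

$$
r(\mu,\tau)=e^{-\tau}x_0+(1-e^{-\tau})\big((\mu-1)^3+1\big).
$$

Hence $\partial_\mu r=0$ along the line $\mu=1$. The proof in Section IV shows that the theorem is unaffected.

### B. Pulses that Overshoot the Target

In [1], part (iii) is attributed to the construction of the program. However, Problem 1 admits pulses with $r>-\varepsilon$, while (4) does not. To shorten such a pulse to a feasible one, we must know that $r$ cannot skip the value $-\varepsilon$ when the trajectory enters the basin.

This depends on A4. Consider

$$
\dot x_1=-x_1,\qquad \dot x_2=x_2-x_2^3+u,
$$

with $x^*=(0,1)$ and initial state $(0,-1)$. Here $\mathcal B=\{x_2>0\}$, $\lambda_1=-1$ and $s_1(x)=x_1$, and every assumption except A4 holds. For $u=1$ we have $\dot x_2>1/2$ when $-1\le x_2\le0$, so the pulse $(\mu,\tau)=(1,2)$ reaches $\mathcal B_\varepsilon$. Yet $r$ takes only the values $0$ and $\infty$, so (4) is infeasible for every budget. The reduction in (iii) therefore needs an argument, and under A4 inequality (6) provides it.

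## VI. Conclusion

We have proved the main theorem of [1] under its original assumptions A1–A6, for initial states both inside and outside the basin of attraction. Comparing pulses at a common late time reduces the order argument to the mean value theorem on one ball. Beyond basic properties of flows, the only other tools are the chain rule and the intermediate value theorem.
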